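\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hv}{\mathbf{h}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\piv}{piv}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the Entropy Lost by Linear Projections\\ under Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
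The differential entropies of a weakly convergent sequence may stay below
the entropy of its limit. We ask which losses can occur simultaneously for
the projections onto given subspaces $V_1,\dots,V_m$ of $\R^k$. Let $\K$ be
the polyhedral cone generated by the vectors $(\dim W_j)_j$, where the
subspaces $W_j\subseteq V_j$ satisfy $W_i\subseteq W_j$ whenever
$V_i\subseteq V_j$. If the entropies are finite and $\log(1+|x|)$ is
uniformly integrable, the distance from the vector of losses to $\K$ tends
to zero. Conversely, each interior point of $\K$ is the limiting loss of
some sequence whose densities are bounded above and away from zero on a
common compact support. For finite entropies, we determine all linear
combinations of entropies of projections that are weakly semicontinuous,
both with and without the tail condition. The proof rests on a
Brascamp--Lieb inequality with signed coefficients and side information.
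For the marginals of $k\geq4$ integer-valued sources, in contrast, the
semicontinuous combinations form a cone that is not polyhedral.
\end{abstract}

\begin{center}\small
\textbf{Index Terms.} Differential entropy, weak convergence,
semicontinuity, Brascamp--Lieb inequalities, secret sharing, information
inequalities
\end{center}

\section{Introduction}\label{intro}

Many quantities of information theory are linear combinations of entropies
of linear images of one random vector. Conditional entropy, mutual
information, conditional mutual information and the entropy of a sum are
examples. Compactness arguments usually supply only weakly convergent
sequences, so it is useful to know in which direction such a quantity can
jump in a weak limit.

For a single entropy the situation is understood. Piera and Parada
\cite{PP} exhibit oscillating densities on $[0,1]$ that converge weakly to
the uniform law while their entropies tend to $-\infty$. They also show
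that if the log-densities are uniformly bounded and the limiting one is
bounded and continuous, then a weakly convergent sequence loses no entropy
exactly when it converges in variation. Other criteria for convergence of
entropy \cite{GH,GGA,G26} assume convergence of the densities.

For several entropies, some relations among the losses are classical.
Mutual information is weakly lower semicontinuous \cite{Posner}, so the loss
of a pair is at least the sum of the losses of its components. On the other
hand, conditional independence can be destroyed by a weak limit \cite{BG},
although it survives limits in variation \cite{Lauritzen}. Thus some entropy
inequalities are inherited by the losses and others are not. Shirokov
\cite{Shirokov} obtains relations among entropy losses for quantum states
converging in trace norm, the analogue of convergence in variation.

This paper asks for all the relations. Given subspaces $V_1,\dots,V_m$ of
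$\R^k$, which vectors of losses can the $m$ projections of a weakly
convergent sequence have? We have not found this question in the
literature. For finite entropies, and under a uniform logarithmic tail
condition, we show that the closure of the set of limiting losses is a
polyhedral cone. It is generated by the dimension vectors of the families
of subspaces $W_j\subseteq V_j$ that respect the inclusions among the $V_j$.
Accordingly, a combination of the $m$ entropies with coefficients $c_j$ is
upper semicontinuous along all such sequences if and only if
\[
\sum_j c_j\dim W_j\geq0
\]
for each of these families. The tail condition can be dropped precisely
when, in addition, $\sum_jc_j\dim V_j=0$.

Two earlier results, neither concerned with weak limits, are closest to
ours. For coordinate marginals, Alhejji and Smith \cite{AS} use secret
sharing to determine the linear entropic formulas that are monotone under
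local operations. For general subspaces, Bennett, Carbery, Christ and Tao
\cite{BCCT1,BCCT2} determine when a Brascamp--Lieb constant is finite. In
entropic form \cite{CC}, this concerns combinations in which only the joint
entropy has a positive coefficient. Both criteria are special cases of our
dimension conditions, which allow arbitrary subspaces and arbitrary signs.
In algebraic terms the families $(W_j)$ are subrepresentations, and the
condition for unrestricted tails is semistability in the sense of King
\cite{King}. Brascamp--Lieb constants and functional inequalities for
bipartite quivers are studied in \cite{CD,Hu}.

Section \ref{prelim} fixes notation and collects facts about entropy.
Section \ref{construction} constructs sequences with prescribed losses.
Section \ref{semi} shows that no other losses occur and characterizes the
semicontinuous combinations. Section \ref{discrete} treats discrete sources
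and convergence in variation, where the answer is different. Section
\ref{conclusion} summarizes the results and says what remains open.

\section{Preliminary Elements}\label{prelim}

We first describe the objects of study, and then the properties of entropy
that the proofs use.

\subsection{Definitions}

Fix distinct nonzero linear subspaces $V_1,\dots,V_m$ of $\R^k$. Write
$i\preceq j$ if $V_i\subseteq V_j$; this is a partial order. The orthogonal
projection onto a subspace $E$ is $P_E$, and we put $P_j\doteq P_{V_j}$ and
$X_E\doteq P_EX$. For $E\subseteq E'$, let
$E'\ominus E\doteq E'\cap E^\perp$. Weak convergence is denoted by
$\Rightarrow$.

Logarithms have base 2. We write $H$ for discrete entropy, $H_2$ for the
binary entropy function and $\D[\cdot\|\cdot]$ for the Kullback--Leibler
discriminant. The differential entropy $h$ of a random vector, or of a law,
on a subspace $E$ refers to Lebesgue measure on $E$. It is $0$ if
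$E=\{0\}$.

For a closed set $\X\subseteq\R^k$, let $\HH(\X)$ consist of the absolutely
continuous probability measures $\mu$ on $\X$ with
$\log\frac{d\mu}{dx}\in L^1(d\mu)$. Let $\HH_*(\X)$ consist of those
$\mu\in\HH(\X)$ whose images $P_j\mu$ have the same property on $V_j$. For
$\mu\in\HH_*(\X)$ and $c\in\R^m$, set
\[
\hv[\mu]\doteq\bigl(h(P_j\mu)\bigr)_{j=1}^m,\qquad
\Phi_c[\mu]\doteq c\cdot\hv[\mu].
\]
If $\mu_n\Rightarrow\mu$, we call $\hv[\mu]-\hv[\mu_n]$ the \emph{loss
vector}. We say that $\Phi_c$ is \emph{upper semicontinuous along} the
sequence if $\limsup_n\Phi_c[\mu_n]\leq\Phi_c[\mu]$. General surjective
linear maps $A$ are covered as well, since $h(AX)$ differs by a constant
from the entropy of the projection of $X$ onto the row space of $A$.

\begin{definition}
A \emph{nested selection} is a family $W=(W_j)_{j=1}^m$ of subspaces
$W_j\subseteq V_j$ such that $W_i\subseteq W_j$ whenever $i\preceq j$. Its
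dimension vector is $\dim W\doteq(\dim W_j)_j$. The convex cone generated by
these vectors is denoted by $\K$.
\end{definition}

There are finitely many dimension vectors, so $\K$ is polyhedral. It has
nonempty interior. Indeed, for each $i$ we may take $W_j=V_j$ if
$i\preceq j$ and $W_j=\{0\}$ otherwise, and the $m$ resulting vectors form a
nonsingular triangular system. We write $W\leq W'$ if $W_j\subseteq W'_j$
for all $j$, and $V$ for the selection $(V_j)_j$.

\subsection{Entropy}

The following dominated convergence theorem is \cite[Theorem 4.1]{PP}. Let
$\mu\in\HH(\X)$, and let $\mu_n\leq M\mu$ be probability measures, with $M$
constant, such that $\frac{d\mu_n}{d\mu}\to1$ $\mu$-almost everywhere. Then
$\mu_n\in\HH(\X)$ for all $n$, and $h(\mu_n)\to h(\mu)$.

\begin{lemma}\label{dom}
Let $\mu,\nu\in\HH_*(\X)$ and $M<\infty$.
\begin{enumerate}
\item Every probability measure $\sigma\leq M\mu$ belongs to $\HH_*(\X)$. If
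$\sigma_n\leq M\mu$ and $\sigma_n\to\mu$ in variation, then
$\hv[\sigma_n]\to\hv[\mu]$.
\item For $t\in[0,1]$ we have $(1-t)\mu+t\nu\in\HH_*(\X)$ and
\[
\bigl|\Phi_c[(1-t)\mu+t\nu]-(1-t)\Phi_c[\mu]-t\Phi_c[\nu]\bigr|
\leq\|c\|_1H_2(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Domination and convergence in variation pass to projections. For the first
claim in (i), apply the quoted theorem to the sequence
$\sigma,\mu,\mu,\dots$ and its projections. For the second, note that every
subsequence has a further subsequence along which the likelihood ratios of
the projections tend to $1$ almost everywhere. For (ii), the entropy of a
mixture exceeds the average of the entropies by the mutual information
between the sample and the mixing label, which lies in $[0,H_2(t)]$.
\end{proof}

Call a family of laws \emph{log-tight} if $\log(1+|x|)$ is uniformly
integrable with respect to it. A common compact support suffices, as does a
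uniform bound on a moment of positive order.

\begin{lemma}\label{basic}
Let $Y_n\Rightarrow Y$ be absolutely continuous random vectors in $\R^d$
whose laws are log-tight. Then $\sup_nh(Y_n)<\infty$ and
$\limsup_nh(Y_n)\leq h(Y)<\infty$. If $N$ is bounded, has finite entropy and
is independent of these vectors, then $h(Y_n+N)\to h(Y+N)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the law with density $\kappa^{-1}(1+|y|)^{-d-1}$. If $\nu$
is the law of $Y$, then
\begin{equation}\label{ref}
h(Y)=\log\kappa+(d+1)\E\log(1+|Y|)-\D[\nu\|\gamma],
\end{equation}
and likewise for $Y_n$. The expectations converge by log-tightness, and
$\D$ is jointly weakly lower semicontinuous \cite{Posner}. This proves the
first assertion, which also applies to $Y_n+N\Rightarrow Y+N$. The matching
lower bound follows from $h(Y_n+N)=h(N)+I(Y_n;Y_n+N)$ and lower
semicontinuity of mutual information.
\end{proof}

By \eqref{ref} and the inequality $h(X)\leq h(X_E)+h(X_{E^\perp})$, every
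member of $\HH(\R^k)$ with a finite logarithmic moment lies in
$\HH_*(\R^k)$.

\section{Weak Convergence and Loss of Differential Entropy: Sequences with
Prescribed Losses}\label{construction}

We begin with a counterexample that displays the mechanism of this section.
Let $r$ have period $1$, and equal $1$ on $[0,\frac12)$ and $-1$ on
$[\frac12,1)$. On $[0,1]^3$ consider the densities
\[
p_n(x,y,z)\doteq\Bigl(1+\tfrac12r(x)r(nz)\Bigr)
\Bigl(1+\tfrac12r(y)r(nz)\Bigr).
\]
They lie between $\frac14$ and $\frac94$, and the corresponding laws converge
weakly to the law with density $1+\frac14r(x)r(y)$. The conditional mutual
information $I(X;Y|Z)$ vanishes for each $n$, but in the limit it equals
$1-H_2(\frac58)>0$. Hence it is not weakly lower semicontinuous.

Here the oscillation is in $z$, but its phase is recorded in the coarse
position of $x$ and $y$. An observer of $z$ alone averages over the phase
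and sees no oscillation. We shall distribute the phases of many
oscillations so that the observer of $V_j$ sees exactly those whose
frequencies lie in $W_j$.

\begin{definition}
A sequence $\mu_n\Rightarrow\mu$ is \emph{regular} if, for some compact set
$\X$, all the measures lie in $\HH(\X)$, the function $\log\frac{d\mu}{dx}$
is finite and continuous on $\X$, and the functions $\log\frac{d\mu_n}{dx}$
are uniformly bounded on $\X$. Let $\LL\subseteq\R^m$ be the set of limits
of $\hv[\mu]-\hv[\mu_n]$, over all regular sequences for which the limit
exists.
\end{definition}

Regular sequences satisfy the hypotheses of \cite[Corollary 3.1]{PP}.
Translations and dilations do not change loss vectors, so one may always take
$\X\subseteq[0,1]^k$.

Three lemmas are needed. The first is an additive secret sharing scheme, as
in \cite{ISN,AS}. The shares are placed in $\R^k$ in the manner of the
switching components of discrete tomography.

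\begin{lemma}\label{share}
Let $S$ be a finitely valued random variable. Let $S_1,\dots,S_m$ be
functions of $S$ such that $S_i$ is a function of $S_j$ whenever
$i\preceq j$. Then there is a finitely valued random vector $C$ in $\R^k$,
jointly distributed with $S$, such that for every $j$ the variable $S_j$ is
a function of $P_jC$, and the conditional law of $S$ given $P_jC$ equals its
conditional law given $S_j$.
\end{lemma}

\begin{proof}
Label the values of each $S_i$ by residues modulo a large integer $R$. Put
$V_0\doteq\{0\}$ and
$J_i\doteq\{l\in\{0,\dots,m\}:V_i\not\subseteq V_l\}$, so that $0\in J_i$.
For $l\in J_i$ choose $u_{il}\in V_l^\perp\setminus V_i^\perp$. Given $S$,
and independently for each $i$, choose shares
$b_{il}\in\{0,\dots,R-1\}$, $l\in J_i$, uniformly subject to
$\sum_lb_{il}\equiv S_i\pmod R$. Set
\[
C\doteq\sum_{i=1}^m\sum_{l\in J_i}t_{il}\,b_{il}\,u_{il},
\]
with real constants $t_{il}$ chosen as follows.

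Call $b_{il}$ visible to $j$ if $P_ju_{il}\neq0$. Then $P_jC$ is a function
of the shares visible to $j$. Two different assignments of these shares
give the same $P_jC$ only if $(t_{il})$ lies in a certain proper linear
subspace. Choose $(t_{il})$ outside these finitely many subspaces. For each
$j$, observing $P_jC$ is now equivalent to observing the visible shares.

If $i\preceq j$, every share of $S_i$ is visible to $j$, because
$P_iu_{il}\neq0$. In particular $P_jC$ determines $S_j$. If
$i\not\preceq j$, then $j\in J_i$ and $b_{ij}$ is not visible. In that case
the visible shares of $S_i$ are independent and uniform given $S$. Thus the
conditional law of $P_jC$ given $S$ depends only on $(S_i)_{i\preceq j}$,
that is, on $S_j$. So $S$ and $P_jC$ are conditionally independent given
$S_j$, and the lemma follows.
\end{proof}

Let $W$ be a nested selection and $\Lambda$ a finitely generated additive
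subgroup of $\R^k$, not necessarily discrete. Put
$\Lambda_j\doteq\Lambda\cap W_j$. The groups
\[
\T\doteq\operatorname{Hom}(\Lambda,\R/\Z),\qquad
\T_j\doteq\operatorname{Hom}(\Lambda_j,\R/\Z)
\]
are tori, which we equip with Haar probability measure. Restriction gives
surjective homomorphisms $\pi_j:\T\to\T_j$. If $F$ is a probability density
on $\T$, let $F_j$ be the density of its image under $\pi_j$.

\begin{lemma}\label{osc}
If the density $F$ is a strictly positive trigonometric polynomial, then
$\bigl(\int_{\T_j}F_j\log F_j\bigr)_j\in\LL$.
\end{lemma}

\begin{proof}
Write $e(t)\doteq e^{2\pi it}$ and
$F(\theta)=\sum_{\xi\in\Lambda}a_\xi e(\theta(\xi))$, where $a_0=1$. Then
$F_j$ is given by the same sum restricted to $\xi\in\Lambda_j$.

The group $\Lambda/\Lambda_j$ is finitely generated and torsion-free, so
each of its nonzero elements is divisible by only finitely many integers.
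Hence there is an integer $Q\geq1$ such that, for all $j$,
\[
a_\xi\neq0\ \text{ and }\ \xi\notin\Lambda_j
\quad\text{imply}\quad\xi\notin\Lambda_j+Q\Lambda.
\]
Let $S$ be uniform on the finite group $\{s\in\T:Qs=0\}$, and let
$S_j\doteq\pi_jS$. Given $S_j$, the variable $S$ is uniform on a coset of
the annihilator of $\Lambda_j+Q\Lambda$. So $\E[e(-S(\xi))|S_j]=0$ for
$\xi\notin\Lambda_j+Q\Lambda$, and therefore
\begin{equation}\label{avg}
\E[F(\theta-S)\,|\,S_j]=F_j(\pi_j\theta-S_j),\qquad\theta\in\T.
\end{equation}

Since $W$ is nested, Lemma \ref{share} applies and provides $C$. Let
$\varphi$ be the uniform density on a closed ball $A$ centered at the
origin. Take $A$ so small that its translates by the values of $C$ are
disjoint and, for each $j$, the translates of $P_jA$ by the values of $P_jC$
are disjoint. For $y\in\R^k$ define $\theta_y\in\T$ by
$\theta_y(\xi)\doteq\xi\cdot y\bmod1$. Given $(S,C)$, let $Y_n$ have density
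\[
z_n(S)^{-1}\,\varphi(y)\,F(\theta_{ny}-S),
\]
where $z_n(S)$ is the normalizing constant. Let $Y$ have density $\varphi$
and be independent of $(S,C)$. Put $X_n\doteq C+Y_n$ and $X\doteq C+Y$.

By the Riemann--Lebesgue lemma,
$\int f(y)\varphi(y)F(\theta_{ny}-s)\,dy\to\int f\varphi$ for each bounded
measurable $f$ and each $s$. Thus $z_n(s)\to1$ and $X_n\Rightarrow X$. The
density of $X$ is constant on each of finitely many disjoint closed balls.
On these balls the ratio of the densities of $X_n$ and $X$ lies between
$\min F/\max F$ and its reciprocal. Hence the sequence is regular.

Fix $j$. By the choice of $A$,
\begin{equation}\label{split}
\begin{aligned}
h(P_jX_n)&=H(P_jC)+h(P_jY_n|P_jC),\\
h(P_jX)&=H(P_jC)+h(P_jY).
\end{aligned}
\end{equation}
Condition on a value of $P_jC$, and let $s$ be the value of $S_j$ that it
determines. By Lemma \ref{share} and \eqref{avg}, the conditional density of
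$Y_n$ is $\varphi(y)[F_j(\pi_j\theta_{ny}-s)+o(1)]$, with $o(1)$ uniform in
$y$. As $\Lambda_j\subseteq V_j$, the point $\pi_j\theta_{ny}$ depends only
on $P_jy$. So the conditional density of $P_jY_n$ is $\varphi_jf_n$, where
$\varphi_j$ is the density of $P_jY$ and
\[
f_n(v)=F_j(\pi_j\theta_{nv}-s)+o(1)\quad\text{uniformly in }v\in V_j.
\]

For $\psi\in L^1(V_j)$ and continuous $g$ on $\T_j$ we have
\[
\int_{V_j}\psi(v)\,g(\pi_j\theta_{nv})\,dv\longrightarrow
\int_{V_j}\psi\,\int_{\T_j}g.
\]
For characters $g$ this is the Riemann--Lebesgue lemma on $V_j$, and the
general case follows by uniform approximation. The entropy of
$\varphi_jf_n$ therefore satisfies
\[
-\int(\varphi_j\log\varphi_j)f_n-\int\varphi_j\,f_n\log f_n
\longrightarrow h(P_jY)-\int_{\T_j}F_j\log F_j.
\]
Averaging over the values of $P_jC$ and using \eqref{split} gives the
result.
\end{proof}

When the $W_j$ are rational, the group $\Lambda=\Z^k$ has
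$\rank\Lambda_j=\dim W_j$. For arbitrary subspaces we use the monomial
construction of interference alignment \cite{CJ,MGMK}.

\begin{lemma}\label{align}
For every nested selection $W$ and every $\eta>0$ there are a finitely
generated subgroup $\Lambda\subset\R^k$ and an integer $N\geq1$ such that
\[
(1-\eta)N\dim W_j\leq\rank(\Lambda\cap W_j)\leq N\dim W_j
\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Choose a basis of each $W_j$, and list the coordinates of all the basis
vectors as $\alpha_1,\dots,\alpha_s$. Let $\Gamma_L\subset\R$ be the
additive group generated by the monomials of degree at most $L$ in these
numbers, and let $N_L$ be its rank. The sequence $N_L$ is nondecreasing and
$1\leq N_L\leq(L+1)^s$. Hence $N_{L-1}\geq(1-\eta)N_L$ for some $L\geq1$.
Take $\Lambda\doteq\Gamma_L^k$ and $N\doteq N_L$.

Combinations of the basis vectors of $W_j$ with coefficients in
$\Gamma_{L-1}$ lie in $\Lambda\cap W_j$, which gives the lower bound.
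Projection onto a suitable set of $\dim W_j$ coordinates is injective on
$W_j$. It embeds $\Lambda\cap W_j$ in $\Gamma_L^{\dim W_j}$, which gives the
upper bound.
\end{proof}

\begin{theorem}\label{realize}
The set $\LL$ is convex and its closure contains $\K$. In particular, every
interior point of $\K$ is the limiting loss vector of some regular
sequence.
\end{theorem}

\begin{proof}
Given two regular sequences, translate one of them by a large multiple of a
vector outside $\bigcup_jV_j^\perp$. Their supports then have disjoint
images under each $P_j$. Their mixture with fixed weights $t$ and $1-t$ is
regular, and each of its projected entropies is the weighted average plus
$H_2(t)$. So $\LL$ is convex. Constant sequences show that $0\in\LL$.

Fix $W$ and $\Lambda$. Put $r\doteq\rank\Lambda$ and
$r_j\doteq\rank\Lambda_j$. After choosing bases,
$\pi_j:(\R/\Z)^r\to(\R/\Z)^{r_j}$ is given by an integer matrix $M_j$ of
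rank $r_j$. Let $U$ be uniform on $[0,1]^r$, and let $F$ be the density of
$\delta U\bmod1$. For small $\delta>0$, reduction modulo $1$ is injective on
each set $\delta M_j[0,1]^r$, so
\begin{equation}\label{box}
\int_{\T_j}F_j\log F_j=r_j\log(1/\delta)-h(M_jU).
\end{equation}
The Fej\'er means of $F$ are strictly positive trigonometric polynomials of
integral $1$. They are bounded by $\sup F$ and converge to $F$ in $L^1$.
Their images under $\pi_j$ have the same bound and converge to $F_j$ in
$L^1$. By Lemma \ref{osc} and bounded convergence, the vector \eqref{box}
lies in $\overline\LL$.

Multiply this vector by $t/\log(1/\delta)$, with $t\geq0$ fixed, and let
$\delta\to0$. Since $\overline\LL$ is closed, convex and contains $0$, it
contains $t(r_j)_j$. By Lemma \ref{align} it then contains $t\dim W$ for all
$t\geq0$, and by convexity it contains $\K$. Finally, a convex subset of
$\R^m$ has the same interior as its closure.
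\end{proof}

\begin{remark}\label{thin}
If all the $W_j$ lie in one line $\R\xi$, take $\Lambda=\Z\xi$. Lemma
\ref{osc} then gives $(\int F\log F)\dim W\in\LL$, and the factor can be
arbitrarily large. By convexity the whole ray through $\dim W$ lies in
$\LL$.
\end{remark}

\section{Semicontinuity: Characterization in Terms of Dimensions and Side
Information}\label{semi}

In this section we show that there are no losses outside $\K$. We first
prove an entropy inequality with an unspecified additive constant, and then
remove the constant by a convolution argument. The second step is the
reason for allowing side information in the first.

\begin{definition}
Let $Z$ be a random vector in $\R^k$ with $|Z|\leq\frac12$, and let
$G=(G_1,\dots,G_m)$ consist of random vectors of any finite dimensions. The
pair $(Z,G)$ is \emph{admissible} if $Z$ has a conditional density given
$G$, if $h(Z|G)>-\infty$, and if $G_i$ is a function of $G_j$ whenever
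$i\preceq j$. For such a pair put
\[
\Psi_c(Z,G)\doteq\sum_jc_j\,h(P_jZ|G_j).
\]
\end{definition}

For an admissible pair and a subspace $E$, let $g_j(E)\doteq h(Z_E|G_j)$.
Every projection of $Z$ lies in a cube of side $1$. Hence, for
$E\subseteq E'$, the chain rule gives
\begin{equation}\label{chain}
g_j(E')-g_j(E)=h(Z_{E'\ominus E}\,|\,Z_E,G_j)\leq0.
\end{equation}
All terms are finite, since $0\geq g_j(E)\geq h(Z|G)$.

The next proof adapts the induction on critical subspaces and extreme
exponents of \cite{CLL,BCCT2}.

\begin{lemma}\label{induct}
Let $W\leq W'$ be nested selections. Suppose that
\begin{equation}\label{hyp}
c\cdot(\dim U-\dim W)\geq0
\end{equation}
for every nested selection $U$ with $W\leq U\leq W'$. Then
$\sum_jc_j[g_j(W'_j)-g_j(W_j)]$ is bounded above over all admissible pairs.
\end{lemma}

\begin{proof}
We use induction on $\sum_j(\dim W'_j-\dim W_j)$. Put
$\delta_j\doteq g_j(W'_j)-g_j(W_j)\leq0$ and $J\doteq\{j:W_j\neq W'_j\}$.
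Only the coefficients $c_j$ with $j\in J$ play a role.

\emph{Case $|J|\leq2$.} If $c_j\geq0$ for all $j\in J$, the sum is at most
$0$. Suppose that $c_i<0$ for some $i\in J$. For $v\in W'_i\setminus W_i$,
put $U_l\doteq W_l+\R v$ if $i\preceq l$, and $U_l\doteq W_l$ otherwise.
This is a nested selection between $W$ and $W'$. Condition \eqref{hyp}
forces $J$ to have a second element $j$, with
\[
i\preceq j,\qquad v\notin W_j,\qquad c_i+c_j\geq0.
\]
Since $v$ was arbitrary, $W'_i\cap W_j=W_i$.

It follows that $T\doteq W'_i\ominus W_i$ and
$T'\doteq(W_j+W'_i)\ominus W_j$ have the same dimension, and that
$W_j+T=W_j+T'$. The map $L:T'\to T$ obtained by restricting $P_T$ is
invertible, because a vector in its kernel is orthogonal to $W_j+T$ and
belongs to that space. Moreover $Z_T=LZ_{T'}+P_TZ_{W_j}$. By \eqref{chain}
and the inclusion $W_j+W'_i\subseteq W'_j$,
\begin{align*}
\delta_j&\leq h(Z_{T'}\,|\,Z_{W_j},G_j)
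=h(Z_T\,|\,Z_{W_j},G_j)-\log|\det L|\\
&\leq h(Z_T\,|\,Z_{W_i},G_i)-\log|\det L|=\delta_i-\log|\det L|.
\end{align*}
The second inequality holds because $(Z_{W_i},G_i)$ is a function of
$(Z_{W_j},G_j)$. Hence
\[
c_i\delta_i+c_j\delta_j=|c_i|(\delta_j-\delta_i)+(c_i+c_j)\delta_j
\leq-|c_i|\log|\det L|.
\]

\emph{Case $|J|\geq3$.} Let $\mathcal A\subset\R^J$ be the finite set of
vectors $\dim U-\dim W$ with $W\leq U\leq W'$. For $i\in J$, take $U_l=W'_l$
if $i\preceq l$ and $U_l=W_l$ otherwise. These selections give a nonsingular
triangular system, so $\mathcal A$ spans $\R^J$. The vectors $c\in\R^J$
satisfying \eqref{hyp} therefore form a pointed polyhedral cone. The
conclusion is preserved by nonnegative linear combinations, so we may assume
that $c$ generates an extreme ray.

Then $c$ is orthogonal to $|J|-1\geq2$ linearly independent members of
$\mathcal A$. At least one of them comes from a selection $U$ different from
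both $W$ and $W'$. The pair $W\leq U$ inherits \eqref{hyp}. So does the pair
$U\leq W'$, because $c\cdot\dim U=c\cdot\dim W$. Apply the induction
hypothesis to both pairs and add the two bounds.
\end{proof}

The convolution step in the following proof is a conditional form of an
argument of K.~Ball for Brascamp--Lieb constants; see \cite{BCCT1}.

\begin{theorem}\label{main}
For $c\in\R^m$, the four conditions below are equivalent.
\begin{enumerate}
\item $c\cdot\dim W\geq0$ for every nested selection $W$.
\item $\Psi_c$ is bounded above on admissible pairs.
\item $\Phi_c$ is upper semicontinuous along every log-tight sequence
$\mu_n\Rightarrow\mu$ with $\mu_n,\mu\in\HH(\R^k)$.
\item $\Phi_c$ is upper semicontinuous along every regular sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{induct}, applied to the zero selection and $V$, shows that (i)
implies (ii). Clearly (iii) implies (iv). Under (iv) we have
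$c\cdot\Delta\geq0$ for all $\Delta\in\LL$, and (i) follows from Theorem
\ref{realize}.

Assume (ii), and let $B$ be the supremum of $\Psi_c$. Given $\epsilon>0$,
fix an admissible pair with $\Psi_c(Z,G)\geq B-\epsilon$, and fix
$\tau\in(0,1]$. Let $Y$ be independent of $(Z,G)$, with a law
$\nu\in\HH(\R^k)$ of finite logarithmic moment. Put
\[
G'_j\doteq\bigl(G_j,\,P_j(Y+\tau Z)\bigr).
\]
If $i\preceq j$, then $P_i=P_iP_j$, so $G'_i$ is a function of $G'_j$. The
map $(y,z)\mapsto(y+\tau z,z)$ preserves volume. Hence
\[
h(Z|G')\geq h(Z|G,Y+\tau Z)=h(Y)+h(Z|G)-h(Y+\tau Z|G)>-\infty,
\]
where the last entropy is bounded above by \eqref{ref}. Thus $(Z,G')$ is
admissible. The same change of variables on $V_j\times V_j$ gives
\[
h(P_jY)+h(P_jZ|G_j)=h(P_j(Y+\tau Z)|G_j)+h(P_jZ|G'_j),
\]
with all terms finite. Multiply by $c_j$ and sum. Since
$\Psi_c(Z,G')\leq B\leq\Psi_c(Z,G)+\epsilon$, we obtain
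\begin{equation}\label{smooth}
\Phi_c[\nu]\leq\sum_jc_j\,h(P_j(Y+\tau Z)|G_j)+\epsilon.
\end{equation}

Now let $X_n$ and $X$ be independent of $(Z,G)$, with laws $\mu_n$ and $\mu$
as in (iii). Conditionally on almost every value of $G_j$, the vector
$N=\tau P_jZ$ is bounded and has finite entropy. Lemma \ref{basic} gives
$h(P_jX_n+N)\to h(P_jX+N)$. These entropies are bounded above by a constant,
by \eqref{ref}. They are bounded below by $h(N)$, which is an integrable
function of the value of $G_j$. Dominated convergence in \eqref{smooth},
with $Y=X_n$, yields
\[
\limsup_n\Phi_c[\mu_n]\leq\sum_jc_j\,h(P_j(X+\tau Z)|G_j)+\epsilon.
\]
Finally,
\[
h(P_jX)\leq h(P_j(X+\tau Z)|G_j)\leq h(P_j(X+\tau Z)).
\]
By Lemma \ref{basic}, the upper limit of the right side as $\tau\to0$ is at
most $h(P_jX)$. The middle term therefore tends to $h(P_jX)$. Letting
$\tau\to0$ and then $\epsilon\to0$ proves (iii).
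\end{proof}

We can now answer the question posed in Section \ref{intro}. The losses need
not be bounded, so the result includes sequences such as the counterexample
of \cite{PP}.

\begin{corollary}\label{cone}
If $\mu_n\Rightarrow\mu$ is log-tight and $\mu_n,\mu\in\HH(\R^k)$, then
\[
\dist\bigl(\hv[\mu]-\hv[\mu_n],\K\bigr)\longrightarrow0.
\]
Moreover, $\operatorname{int}\K\subseteq\LL\subseteq\K$ and
$\overline\LL=\K$.
\end{corollary}

\begin{proof}
Write $\K=\{x:c^a\cdot x\geq0,\ a=1,\dots,q\}$. Hoffman's bound
\cite{Hoffman} provides $\kappa<\infty$ such that
$\dist(x,\K)\leq\kappa\max_a\max\{-c^a\cdot x,0\}$ for all $x\in\R^m$.
Apply Theorem \ref{main} to each $c^a$. The remaining assertions follow from
Theorem \ref{realize}.
\end{proof}

\begin{corollary}\label{coord}
Let the subspaces be $V_S=\operatorname{span}\{e_a:a\in S\}$, for
$\emptyset\neq S\subseteq\{1,\dots,k\}$. Then $\LL=\K$. This cone is
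generated by the indicators of those families $\mathcal U$ of sets that are
closed under taking supersets and whose members have a common element.
\end{corollary}

\begin{proof}
For a subspace $E$, let $\piv E$ be the set of positions at which a nonzero
vector of $E$ has its first nonzero coordinate. This set has $\dim E$
elements and increases with $E$. For a nested selection,
$\piv W_S\subseteq S$. So $\dim W$ is the sum over $a$ of the indicators of
$\{S:a\in\piv W_S\}$, and these families have the stated form. Conversely,
if $a$ is common to the members of such a family $\mathcal U$, put
$W_S=\R e_a$ for $S\in\mathcal U$ and $W_S=\{0\}$ otherwise. Remark
\ref{thin} and convexity give $\K\subseteq\LL$.
\end{proof}

The cone in Corollary \ref{coord} is known in game theory as the cone of
nonnegative games with a population monotonic allocation scheme
\cite{Sprumont}. The next two remarks concern subspaces that are not
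coordinate subspaces.

\begin{remark}
Take $\R^2$, indexed by $0$, and $r\geq2$ distinct lines in it. The nonzero
dimension vectors are $(1;0)$, the vectors $(1;e_a)$, and the vectors
$(2;\mathbf 1_A)$ with $A\subseteq\{1,\dots,r\}$. Hence
\[
\K=\{\Delta:\ \Delta_a\geq0,\ \ \Delta_a+\Delta_b\leq\Delta_0
\text{ for all distinct }a,b\geq1\}.
\]
To see this, order the losses so that
$\Delta_1\geq\dots\geq\Delta_r\geq\Delta_{r+1}\doteq0$. Give weight
$\Delta_1-\Delta_2$ to $(1;e_1)$, weight $\Delta_a-\Delta_{a+1}$ to
$(2;\mathbf 1_{\{1,\dots,a\}})$ for $a\geq2$, and weight
$\Delta_0-\Delta_1-\Delta_2$ to $(1;0)$. Selections contained in a line
satisfy $\sum_{a\geq1}\Delta_a\leq\Delta_0$. For $r\geq3$ they therefore do
not generate $\K$, unlike in Corollary \ref{coord}.
\end{remark}

\begin{remark}
Let $X=(U,Y_1,\dots,Y_r)$, with $U$ in $\R^d$ and each $Y_a$ real. Let
$E_a\subsetneq\R^d$ be subspaces and $\lambda_a\geq0$. The combination
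\[
\sum_a\lambda_a\,h(U\,|\,U_{E_a},Y_a)-h(U)
\]
satisfies the conditions of Theorem \ref{main} if and only if
\[
\dim E\leq\sum_a\lambda_a\bigl(\dim E-\dim(E\cap E_a)\bigr)
\]
for every subspace $E\subseteq\R^d$. Indeed, suppose $E$ is selected for
$U$. The dimensions selected for $(U,Y_a)$ and $(U_{E_a},Y_a)$ then differ
by at least $\dim E-\dim(E\cap E_a)$, with equality for the choices $E$ and
$E\cap E_a$.
\end{remark}

We end the section by removing the tail condition.

\begin{theorem}\label{global}
The functional $\Phi_c$ is upper semicontinuous along every sequence
$\mu_n\Rightarrow\mu$ with $\mu_n,\mu\in\HH_*(\R^k)$ if and only if
\[
c\cdot\dim V=0\quad\text{and}\quad c\cdot\dim W\geq0
\text{ for every nested selection }W.
\]
\end{theorem}

\begin{proof}
Dilation by $\lambda>0$ adds $(c\cdot\dim V)\log\lambda$ to $\Phi_c$.

Suppose that $\Phi_c$ is upper semicontinuous. The inequalities follow from
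Theorem \ref{main}. If $c\cdot\dim V\neq0$, dilations give
$\nu_n\in\HH_*(\R^k)$ with $\Phi_c[\nu_n]\geq n$. For any
$\mu\in\HH_*(\R^k)$, Lemma \ref{dom}(ii) then shows that
\begin{equation}\label{jump}
\liminf_n\Phi_c\bigl[(1-\tfrac1n)\mu+\tfrac1n\nu_n\bigr]\geq\Phi_c[\mu]+1.
\end{equation}
These mixtures converge to $\mu$ in variation, which is a contradiction.

Conversely, assume the two conditions, and let $B<\infty$ be the supremum of
$\Psi_c$. Taking $G$ constant and using invariance under dilations, we get
$\Phi_c\leq B$ for compactly supported members of $\HH_*(\R^k)$.
Conditioning on large balls and applying Lemma \ref{dom}(i) extends this
bound to all of $\HH_*(\R^k)$.

Let $\mu_n\Rightarrow\mu$, and let $A$ be a closed ball with $\mu(A)>0$.
Its boundary is $\mu$-null. So $t_n\doteq\mu_n(A^c)$ tends to
$t\doteq\mu(A^c)$, and $\mu_n(\cdot|A)\Rightarrow\mu(\cdot|A)$. By Lemma
\ref{dom}, for large $n$,
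\[
\Phi_c[\mu_n]\leq(1-t_n)\Phi_c[\mu_n(\cdot|A)]+t_nB+\|c\|_1H_2(t_n).
\]
Theorem \ref{main} applies to the conditioned measures and gives
\[
\limsup_n\Phi_c[\mu_n]\leq(1-t)\Phi_c[\mu(\cdot|A)]+tB+\|c\|_1H_2(t).
\]
As $A$ increases to $\R^k$, the right side tends to $\Phi_c[\mu]$ by Lemma
\ref{dom}(i).
\end{proof}

\begin{remark}
Suppose that $V_1=\R^k$, $c_1=1$ and $c_j\leq0$ for $j>1$. Condition (i) of
Theorem \ref{main} becomes $\sum_{j>1}|c_j|\dim(E\cap V_j)\leq\dim E$ for
all subspaces $E$. This is the criterion of \cite[Theorem 2.2]{BCCT2} for
the local Brascamp--Lieb inequality, written for $E^\perp$. For coordinate
marginals, Corollary \ref{coord} turns the conditions of Theorem
\ref{global} into the conditions of \cite{AS} for the vector $-c$. Thus a
linear combination of marginal entropies is weakly lower semicontinuous on
$\HH_*(\R^k)$ exactly when the same formula, for discrete variables, cannot
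increase under local operations.
\end{remark}

\section{Discrete Alphabet Sources and Convergence in Variation}
\label{discrete}

The construction of Section \ref{construction} needs oscillations at
arbitrarily small scales. These are unavailable on a discrete alphabet, and
the criterion for semicontinuity changes.

For a countable set $\X\subset\R^k$, define $\hv$ and $\Phi_c$ with discrete
entropies, and let $\HH_*(\X)$ be the set of laws on $\X$ with finite
entropy. Lemma \ref{dom} holds with the same proof, since
\cite[Theorem 5.1]{PP} is the discrete version of the theorem quoted before
it. When $\X$ carries the discrete topology, weak convergence and
convergence in variation coincide \cite[Lemma 5.1]{PP}.

The next result follows from the mixture technique of Alicki, Fannes and
Winter \cite{AF,Winter}. We include it for comparison with Theorem
\ref{main}.

\begin{theorem}\label{var}
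Let $\X$ be a nonempty countable set, with discrete entropies, or a closed
set of positive Lebesgue measure, with differential entropies. Then $\Phi_c$
is upper semicontinuous on $\HH_*(\X)$ for convergence in variation if and
only if it is bounded above on $\HH_*(\X)$.
\end{theorem}

\begin{proof}
If $\Phi_c$ is not bounded above, \eqref{jump} applies. Suppose that
$\Phi_c\leq B$ and that $\mu_n\to\mu$ in variation. We may discard the terms
with $\mu_n=\mu$. For large $n$, write
\[
\mu_n=(1-t_n)\sigma_n+t_n\nu_n,\qquad(1-t_n)\sigma_n=\mu\wedge\mu_n,
\]
where $\sigma_n$ and $\nu_n$ are probability measures,
$0<t_n\leq\frac12$ and $t_n\to0$. Then $\sigma_n\leq2\mu$,
$\sigma_n\to\mu$ in variation, and $\nu_n\leq\mu_n/t_n$. Lemma \ref{dom}
gives
\[
\Phi_c[\mu_n]\leq(1-t_n)\Phi_c[\sigma_n]+t_nB+\|c\|_1H_2(t_n)
\longrightarrow\Phi_c[\mu].\qedhere
\]
\end{proof}

\begin{corollary}
Consider all coordinate marginals on $\X=\Z^k$. Then $\Phi_c$ is weakly
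upper semicontinuous on $\HH_*(\Z^k)$ if and only if $\Phi_c\leq0$ for all
finitely supported laws. For $k\geq4$ the cone of such $c$ is not
polyhedral.
\end{corollary}

\begin{proof}
Taking $n$ independent copies of a finitely valued vector, and relabeling
the values of each coordinate by integers, multiplies $\Phi_c$ by $n$. So
an upper bound on $\Phi_c$ forces $\Phi_c\leq0$ for finitely supported laws.
Conversely, this inequality extends to $\HH_*(\Z^k)$ by Lemma \ref{dom}(i).
Theorem \ref{var} now gives the first assertion. The cone in question is
therefore the polar of the closed convex cone generated by the entropy
vectors of $k$ finitely valued variables. Mat\'u\v s \cite{Matus} proved
that the latter is not polyhedral for $k\geq4$.
\end{proof}

\begin{remark}
For densities on the ball of radius $\frac12$, Theorems \ref{main} and
\ref{var} locate the difference between the two modes of convergence.
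Semicontinuity in variation is equivalent to an upper bound on
$\sum_jc_jh(P_jZ)$. Weak semicontinuity is equivalent to an upper bound on
$\sum_jc_jh(P_jZ|G_j)$ over admissible pairs. The functional $-I(X;Y|Z)$ has
the first property and lacks the second.
\end{remark}

\section{Conclusion}\label{conclusion}

For log-tight sequences with finite entropies, the losses of finitely many
linear projections in a weak limit are described, up to closure, by the
dimensions of nested selections. Densities bounded above and below on a
compact support already produce every interior point of the resulting cone,
and every point of it in the case of coordinate marginals. Weak
semicontinuity of a linear combination of these entropies is consequently
governed by finitely many linear inequalities on its coefficients, with one
further equation when the tails are unrestricted. No such finite list
exists for the marginals of four or more integer-valued sources.

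We have not determined which boundary points of $\K$ belong to $\LL$ for
general subspaces. Also, the limit measure in our construction depends on
the loss to be produced, and we leave open the description of the losses
that are possible at a prescribed limit.

\begin{thebibliography}{99}\small

\bibitem{PP} F.~J. Piera and P.~Parada, ``On convergence properties of
Shannon entropy,'' \emph{Probl. Inf. Transm.}, vol.~45, pp.~75--94, 2009.
Statements are numbered as in arXiv:0710.1275.

\bibitem{GH} M.~Godavarti and A.~O. Hero, ``Convergence of differential
entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~171--176, 2004.

\bibitem{GGA} H.~Ghourchian, A.~Gohari, and A.~Amini, ``Existence and
continuity of differential entropy for a class of distributions,''
\emph{IEEE Commun. Lett.}, vol.~21, pp.~1469--1472, 2017.

\bibitem{G26} M.~Godavarti, ``Convergence of differential entropies -- II,''
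arXiv:2602.13493, 2026.

\bibitem{Posner} E.~C. Posner, ``Random coding strategies for minimum
entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~388--391, 1975.

\bibitem{BG} M.~Barbie and A.~Gupta, ``The topology of information on the
space of probability measures over Polish spaces,'' \emph{J. Math. Econ.},
vol.~52, 2014.

\bibitem{Lauritzen} S.~Lauritzen, ``Total variation convergence preserves
conditional independence,'' arXiv:2401.06177, 2024.

\bibitem{Shirokov} M.~E. Shirokov, ``On discontinuity of information
characteristics of quantum systems and channels,'' arXiv:1602.05930, 2016.

\bibitem{AS} M.~A. Alhejji and G.~Smith, ``Monotonicity under local
operations: Linear entropic formulas,'' \emph{IEEE Trans. Inf. Theory},
vol.~66, 2020; arXiv:1811.08000.

\bibitem{BCCT1} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The
Brascamp--Lieb inequalities: finiteness, structure and extremals,''
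\emph{Geom. Funct. Anal.}, vol.~17, pp.~1343--1415, 2008.

\bibitem{BCCT2} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``Finite
bounds for H\"older--Brascamp--Lieb multilinear inequalities,'' \emph{Math.
Res. Lett.}, vol.~17, 2010; arXiv:math/0505691.

\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the
entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom.
Funct. Anal.}, vol.~19, pp.~373--405, 2009.

\bibitem{King} A.~D. King, ``Moduli of representations of finite dimensional
algebras,'' \emph{Quart. J. Math.}, vol.~45, pp.~515--530, 1994.

\bibitem{CD} C.~Chindris and H.~Derksen, ``The capacity of quiver
representations and Brascamp--Lieb constants,'' arXiv:1905.04783, 2019.

\bibitem{Hu} N.~Hu, ``Quiver Brascamp--Lieb inequalities,''
arXiv:2402.14291, 2024.

\bibitem{ISN} M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme
realizing general access structure,'' \emph{Electron. Commun. Japan, Part
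III}, vol.~72, no.~9, pp.~56--64, 1989.

\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and
degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~54, pp.~3425--3441, 2008.

\bibitem{MGMK} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K.
Khandani, ``Real interference alignment: Exploiting the potential of single
antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{CLL} E.~A. Carlen, E.~H. Lieb, and M.~Loss, ``A sharp analog of
Young's inequality on $S^N$ and related entropy inequalities,'' \emph{J.
Geom. Anal.}, vol.~14, pp.~487--520, 2004.

\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of
linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49,
pp.~263--265, 1952.

\bibitem{Sprumont} Y.~Sprumont, ``Population monotonic allocation schemes
for cooperative games with transferable utility,'' \emph{Games Econ.
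Behav.}, vol.~2, pp.~378--394, 1990.

\bibitem{AF} R.~Alicki and M.~Fannes, ``Continuity of quantum conditional
information,'' \emph{J. Phys. A}, vol.~37, pp.~L55--L57, 2004.

\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum
entropies: conditional entropy, relative entropy distance and energy
constraints,'' \emph{Commun. Math. Phys.}, vol.~347, pp.~291--313, 2016.

\bibitem{Matus} F.~Mat\'u\v s, ``Infinitely many information inequalities,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007, pp.~41--44.

\end{thebibliography}

\end{document}
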